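# A Nearly Tight Lower Bound for the Alternating Method for Simple Recourse with Few Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi's alternating method solves a stochastic linear program with simple recourse in finitely many iterations. Suppose there are $n$ activities, $k$ resource constraints and $m$ random demands. The method is intended for small $r=m+k$, and it leaves some freedom in choosing the $r$ activities of each convex subprogram. We determine, up to one factor of $n$, what the best choices achieve in the worst case. For fixed $m\ge1$ and $k\ge0$ with $r\ge4$, we construct problems on which every run started at the mean demand takes $\Omega(n^{\lfloor r/2\rfloor-1})$ iterations. Under Qi's hypotheses and a full rank condition, some run always takes $O(n^{\lfloor r/2\rfloor})$ iterations. If the subprograms may contain a fixed number $s$ of extra activities, there are problems on which every run from the mean still takes $\Omega(n^{\lfloor r/2\rfloor-2s-2})$ iterations.

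## 1. Introduction

A stochastic linear program with simple recourse has the deterministic equivalent

$$\min\ cx+\phi(w)\qquad\text{s.t.}\quad Ax=b,\quad Tx=w,\quad x\ge0. \tag{EDP}$$

Here $x\in\mathbb R^n$ lists the activity levels, $b\in\mathbb R^k$ the resources and $w\in\mathbb R^m$ the outputs. The expected penalty for missing the random demand $\xi$ is $\phi(w)=\sum_i\phi_i(w_i)$, where

$$\phi_i(w_i)=q_i^+E(\xi_i-w_i)_++q_i^-E(w_i-\xi_i)_+ .$$

Put $r=m+k$. Qi [10] proposed the following method for problems in which $r$ is small compared with $n$. Fix $w$ and solve the resulting linear program. Extend the support of its solution to a set of $r$ activities. Solve (EDP) on these activities to get a new $w$, and repeat. He proved finite convergence by showing that none of the $\binom nr$ sets is used twice.

The extension step matters. The support often has fewer than $r$ elements, and any activity that improves the objective may then be added. One may hope that a good selection rule, or a slightly larger set, makes the method fast for each fixed $r$. For the simplex method with $k$ rows, short runs of this kind exist. A rule that knows an optimal basis can stay within $2k$ columns, so its number of pivots is bounded independently of $n$.

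We show that the alternating method has no such short runs. Fix $m\ge1$ and $k\ge0$, and let each convex subprogram contain up to $r+s$ activities. In the worst case, the *shortest* run has length between constant multiples of the following powers of $n$.

| Extra activities | Lower bound | Upper bound |
|---|---|---|
| $s=0$ (Qi's method) | $n^{\lfloor r/2\rfloor-1}$ | $n^{\lfloor r/2\rfloor}$ |
| $1\le s\le r$ | $n^{\lfloor r/2\rfloor-2s-2}$ | $n^{\min\{\lfloor r/2\rfloor,\,r-s\}}$ |
| $s+1\le(\frac12-\eta)r$, $\eta>0$ | $n^{\lfloor \eta^2r/9\rfloor}$ | $n^{\lfloor r/2\rfloor}$ |

The upper bounds assume the hypotheses stated in Section 2. They follow readily from Qi's argument and the upper bound theorem [8]. The lower bounds are our main contribution. They hold from the starting point $E\xi$ suggested in [10, Remark 3.2], and every linear subprogram met has a unique solution. One demand is uniform on an interval, and each of the others takes three values.

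For $m=1$, the rule that only selects optimal bases follows a parametric linear program. Long parametric paths are known from Murty [9]. In fixed dimension, their maximal order of magnitude was found by Amenta and Ziegler [1]. Lower bounds covering every choice of parametric path in the simplex method are in [3] [4]. These results do not restrict a run that adds other activities and jumps ahead. Lower bounds for all pivot rules are known for the active-set method with single-element updates [2] [6]. They concern nonconvex problems of growing dimension, whereas (EDP) is convex and we keep $r$ fixed.

Our examples combine three known devices: the interpolation formulation of separable programming [5], nested zigzags as in [1] [9], and polynomial check symbols as in Reed–Solomon codes [11]. The new point is to use the check symbols to block shortcuts at a cost of very few rows.

In Section 2, we define runs and prove the upper bounds. In Section 3, we construct a counter. In Section 4, we prove the lower bound for Qi's method with one demand. In Section 5, we treat larger subprograms and arbitrary $m$.

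## 2. Subprograms and Runs

We assume throughout that $q^++q^-\ge0$, that $\xi$ has compact support, that (EDP) is solvable, and that $\binom AT$ has rank $r$.

Let $L(w)$ be (EDP) with $w$ fixed. For a set $\ell$ of activities, let $C(\ell)$ be (EDP) with $x_a=0$ for $a\notin\ell$. The same symbols denote the optimal values, which are $+\infty$ in the infeasible case. Every feasible subprogram is solvable [10, Theorems 2.2 and 2.6]; the size of $\ell$ plays no part in this. We call $w$ *feasible* if $L(w)$ is feasible.

**Definition 2.1** A *run with $s$ extra activities* starts from a feasible $w^0$. Iteration $j=1,2,\dots$ chooses

1. a basic optimal solution $x^j$ of $L(w^{j-1})$;
2. a set $\ell^j\supseteq\operatorname{supp}x^j$ with $|\ell^j|\le r+s$, such that $C(\ell^j)<C(\ell^{j-1})$ if $j\ge2$;
3. an optimal solution $(\bar x^j,w^j)$ of $C(\ell^j)$.

The run ends when $C(\ell^j)$ equals the optimal value of (EDP). Its *length* is the number of iterations. ∎

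Every execution of [10, Algorithm 3.1] from $w^0$ is a run with $s=0$. We put no computational restriction on how the choices are made.

**Theorem 2.2** Fix $r$, and let $0\le s\le r$.

(i) From every feasible $w^0$, some run has length $O(n^{\min\{\lfloor r/2\rfloor,\,r-s\}})$. For $s=r$, some run has length one.

(ii) If every feasible $L(w)$ has a unique optimal solution, then every run has length $O(n^{\lfloor r/2\rfloor})$.

**Proof** Replace each cost $c_a$ by $c_a+\tau^a$, with $\tau>0$ sufficiently small. The dual feasible region of the linear subprograms is then a nonempty simple polyhedron in $\mathbb R^r$ with $n$ inequalities. It has $O(n^{\lfloor r/2\rfloor})$ vertices by the upper bound theorem [8].

Let $\mathcal B$ be the family of the corresponding bases. They are also dual feasible for $c$. Say that $B\in\mathcal B$ *serves* $w$ if its basic solution for $L(w)$ is nonnegative, and hence optimal. Every feasible $w$ is served by some $B$, and each $B$ serves a closed set.

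(i) Let $B^1$ serve $w^0$. Suppose that $j\ge2$ and that the run has not ended. Let $w^*$ be an optimal output, and put $w_\lambda=(1-\lambda)w^{j-1}+\lambda w^*$. By convexity, $L(w_\lambda)<C(\ell^{j-1})$ for $0<\lambda\le1$. Some $B^j\in\mathcal B$ serves $w_\lambda$ for a sequence $\lambda\to0$. It therefore serves $w^{j-1}$, and $C(B^j)<C(\ell^{j-1})$.

For each $j\ge1$, let $x^j$ be the basic solution of $B^j$ and put $\ell^j=B^j\cup B'$. Here $B'$ minimizes $C$ among the members of $\mathcal B$ that share at least $r-s$ elements with $B^j$. For $j'>j$ we have $C(B^{j'})<C(\ell^j)$, so $B^{j'}$ shares fewer than $r-s$ elements with $B^j$. The length is thus at most $\min\{|\mathcal B|,\binom n{r-s}\}$.

(ii) Each $\operatorname{supp}x^j$ is contained in a member of $\mathcal B$. Suppose that $S=\operatorname{supp}x^j=\operatorname{supp}x^{j'}$ with $j<j'$. Then

$$C(\ell^j)\le C(S)\le L(w^{j'-1})\le C(\ell^{j'-1}),$$

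so $j'=j+1$. Hence the length is at most $2^{r+1}|\mathcal B|$. ∎

**Remark 2.3** Uniqueness cannot be dropped from (ii). Take $m=1$ and $c=0$. Let the feasible set be a product of $k$ simplices with $N$ vertices each. Let $w$ read a vertex as a $k$-digit number in base $N$, and let $\phi$ be strictly decreasing on $[0,N^k-1]$. The vertex $v+1$ has a neighbor with value at most $v$. The edge between them contains a basic optimal solution of $L(v)$, and its $k+1$ activities lead to $w=v+1$. So some run has length $N^k-1=\Theta(n^{r-1})$. ∎

## 3. The Counter

In this section $m=1$.

**Definition 3.1** A *block* is a list of at least two activities $a$ with strictly increasing *positions* $u_a$. It has the two rows

$$\sum_a x_a=1,\qquad \sum_a u_ax_a=\text{input}.$$

A *chain* is a sequence of $D$ blocks. The input of the first block is $w$. The input of each later block is an affine function of the levels in the earlier blocks. We require it to lie between the extreme positions of its block whenever the earlier levels are probability vectors. ∎

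The second row of the first block is $Tx=w$. The other $2D-1$ rows form $Ax=b$. These $2D$ rows are linearly independent, because the system is block triangular. Put $P=\{x\ge0: Ax=b\}$.

For feasible $w$, define $x(w)\in P$ one block at a time. Put all the weight on the two consecutive activities whose positions enclose the input. If the input equals a position, only that activity is used, and we call the block *single*.

**Lemma 3.2** Let the integer $H\ge2$ bound the absolute values of all positions and input coefficients, and the reciprocals of all gaps between consecutive positions. Put $\rho=D^{-1}(6H^3)^{-D-1}$, and give activity $a$ of block $i$ the cost $c_a=\rho^iu_a^2$. Then $0\le cx\le1$ on $P$, and $x(w)$ is the unique optimal solution of $L(w)$.

**Proof** The first claim follows from $D\rho H^2\le1$. Let $x=x(w)$, and let $x'$ be feasible for $L(w)$. In block $i$, choose two consecutive activities that contain the support of $x$, with positions $u'<u''$. Let $\mu_i$ be the weight of $x'$ outside these two. Let $E_i$ be the absolute difference between the inputs at $x$ and $x'$. Let $\Delta_i$ be the $\ell_1$-distance between $x$ and $x'$ on the block.

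By the two rows of the block, the level at $u''$ changes by at most $H(E_i+2H\mu_i)$. The level at $u'$ changes by at most this amount plus $\mu_i$. Hence

$$\Delta_i\le5H^2(E_i+\mu_i),\qquad E_i\le H\sum_{l<i}\Delta_l .$$

Induction gives $E_i\le(6H^3)^D\sum_{l<i}\mu_l$.

Write $u^2=(u-u')(u-u'')+(u'+u'')u-u'u''$. The first term vanishes at the two chosen positions and is at least $H^{-2}$ at the others. Therefore

$$cx'-cx\ \ge\ \sum_i\rho^i(H^{-2}\mu_i-2HE_i)\ \ge\ \big(H^{-2}-2DH(6H^3)^D\rho\big)\sum_i\rho^i\mu_i .$$

The factor in front of the last sum is positive. If all $\mu_i$ vanish, then all $\Delta_i$ vanish and $x'=x$. ∎

Fix integers $t,K\ge1$, an odd integer $N\ge5$, and $\varepsilon>0$ with $(2K+1)\varepsilon<1$. Our chains begin with $t$ blocks called gates, which act as the digits of a counter. The later blocks are called checkers. They are grouped into $K$ *banks* and read numbers reported by the gates. Below, $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise.

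**Definition 3.3** A *gate* has the activities $(\beta,\alpha)$ with $0\le\beta\le N$ and $0\le\alpha\le2K+1$, in lexicographic order. The *position* and *height* of $(\beta,\alpha)$ are

$$u=\beta+\varepsilon(\alpha-K-\tfrac12),\qquad z=[\alpha\le K].$$

Its *reports* to bank $\kappa\in\{1,\dots,K\}$ are

$$g_\kappa=\beta-1+[\alpha\ge\kappa],\qquad h_\kappa=\beta-1+[\alpha\ge K+1+\kappa].$$

We write $u^i(x)$, $\beta^i(x)$, $z^i(x)$, $g^i_\kappa(x)$ and $h^i_\kappa(x)$ for the means of these quantities over gate $i$, with weights $x$. The input of gate $1$ is $w$. The input of gate $i+1$ is $\frac12+(N-1)z^i(x)$. ∎

All reports are nondecreasing along the list of activities. Pairs of consecutive activities are of three kinds.

- In a *forward pair* $(\beta,2K+1),(\beta+1,0)$, the height goes from $0$ to $1$ and no report changes.
- In a *return pair* $(\beta,K),(\beta,K+1)$, the height goes from $1$ to $0$ and no report changes.
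- In any other pair, $\beta$ and the height are constant, and exactly one report to one bank increases by $1$.

Call a gate *sweeping* if its support is a forward pair or a return pair.

**Lemma 3.4** In $x(w)$, at most one gate is not sweeping.

**Proof** A gate that is not sweeping has mean height $0$ or $1$. So the next input is $\frac12$ or $N-\frac12$. Every half-integer in $[\frac12,N-\frac12]$ is the midpoint of a forward pair. A gate with such an input is sweeping and has mean height $\frac12$. It passes on the input $N/2$, which is again such a half-integer. Thus all later gates are sweeping. ∎

The next lemma says that $w$ cannot advance much unless the reports advance.

**Lemma 3.5** Let $x=x(w)$, and let $x'\in P$ have output $w'$. Fix a bank $\kappa$. Let $g_i^*,h_i^*$ be the reports to this bank of the last activity of $\operatorname{supp}x$ in gate $i$. Suppose that $\theta\ge0$ and

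$$g^i_\kappa(x')\le g_i^*+\theta,\qquad h^i_\kappa(x')\le h_i^*+\theta\qquad(i=1,\dots,t). \tag{3.1}$$

Then

$$w'-w\le(N-1)^{1-t}+t\big(\theta+(2K+1)\varepsilon\big).$$

**Proof** Every activity of a gate satisfies

$$\beta-z\le g_\kappa,\qquad \beta\le h_\kappa+1. \tag{3.2}$$

Let $(\beta,\alpha)$ be the last activity of $\operatorname{supp}x$ in gate $i$. The only other activity that $x$ can use in this gate is its predecessor. There are two cases.

Suppose that $\alpha<\kappa$ or $\alpha\ge K+1+\kappa$. Then $\beta-z=g_i^*$. The predecessor either has the same $\beta$ and $z$, or forms a forward pair with $(\beta,\alpha)$. So it has the same value of $\beta-z$, and $\beta^i(x)-z^i(x)=g_i^*$. By (3.1) and (3.2),

$$\beta^i(x')-\beta^i(x)\le z^i(x')-z^i(x)+\theta .$$

Suppose instead that $\kappa\le\alpha\le K+\kappa$. Then $\beta=h_i^*+1$, and the predecessor has the same $\beta$. By (3.1) and (3.2), $\beta^i(x')-\beta^i(x)\le\theta$.

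Put $d_i=(u^i(x')-u^i(x))_+$ and $\theta'=\theta+(2K+1)\varepsilon$. Since $|u-\beta|\le(K+\frac12)\varepsilon$, both cases give

$$d_i\le(z^i(x')-z^i(x))_++\theta' .$$

Hence $d_t\le1+\theta'$, and $d_i\le d_{i+1}/(N-1)+\theta'$ for $i<t$. The claim follows because $w'-w\le d_1$. ∎

To complete the problem, take the costs of Lemma 3.2. Let $\xi$ be uniform on $[0,N]$, with $q^+=2N$ and $q^-=0$. Then $\phi$ is nonincreasing, and $\phi(w)=(N-w)^2$ on $[0,N]$. Since $w=N$ is feasible, the optimal value is at most $1$.

**Lemma 3.6** Suppose that a run starts at $w^0=E\xi=N/2$, and that each iteration increases $w$ by at most $2(N-1)^{1-t}$. Then its length exceeds $(N-1)^t/8$.

**Proof** For $j\le(N-1)^t/8$ we have $w^j<3N/4$. Hence $C(\ell^j)\ge\phi(w^j)>N^2/16>1$. ∎

## 4. The Lower Bound Theorem

We protect the counter with one checksum. A shortcut then needs two new activities, one to change a digit and one to change the checksum. The method can add only one. Changing the checksum in advance does not help, because the next linear subprogram changes it back.

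**Theorem 4.1 (Lower Bound Theorem)** Let $t\ge1$, and let $N\ge5$ be odd. There is a problem with one uniform demand and

$$k=2t+1,\qquad n=6t(N+1)+2,$$

in which every feasible $L(w)$ has a unique optimal solution, and every run with $s=0$ from $w^0=E\xi$ has length greater than $(N-1)^t/8$. Each number in the data is rational, with bit length polynomial in $t$ and $\log N$.

**Proof** Take $K=1$ and $\varepsilon=1/(4tN^{t-1})$, and omit the bank index. After the $t$ gates, put one checker with input

$$y(x)=\sum_{i=1}^t\big(g^i(x)+h^i(x)\big)\in[-2t,\,2tN].$$

Its positions are the numbers $Y+\varepsilon$, for the integers $Y$ with $-2t-1\le Y\le2tN$. There are $r=2t+2$ rows and $6t(N+1)+2$ activities. Lemma 3.2 gives the uniqueness and the bit lengths.

Let $x=x(w)$. We first show that at most one block is single. By Lemma 3.4, at most one gate is single. If one is, then the others are sweeping, so the reports are constant on the support of each gate. Then $y(x)$ is an integer, and the checker is not single. Thus $|\operatorname{supp}x|\ge r-1$.

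Now let $\ell\supseteq\operatorname{supp}x$ with $|\ell|\le r$, and let $x'\in P$ be supported in $\ell$. We claim that (3.1) holds with $\theta=\varepsilon$.

The set $\ell$ contains at most one activity outside $\operatorname{supp}x$. Since reports are nondecreasing, (3.1) holds with $\theta=0$ unless there is such an activity $a$, it lies in a gate $i$, and it comes after the support of $x$ there. Assume this. Then $|\operatorname{supp}x|=r-1$, so exactly one block is single.

Let $Y$ be the sum over all gates of $g+h$ at the *first* activity of $\operatorname{supp}x$. By Lemma 3.4, $g+h$ is nonconstant on the support of at most one gate, and there it takes two consecutive values. Hence $Y\le y(x)<Y+1$.

- If a gate is single, then $y(x)=Y$. The checker uses the positions $Y-1+\varepsilon$ and $Y+\varepsilon$.
- If the checker is single, then its one position must be $Y+\varepsilon$.

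The set $\ell$ contains no other activity of the checker. In both cases, therefore,

$$y(x')\le Y+\varepsilon .$$

On the other hand, in each gate, no activity of $\ell$ precedes the first activity of $\operatorname{supp}x$. Consequently

$$y(x')\ge Y+x'_a\big((g_a-g_i^*)+(h_a-h_i^*)\big),$$

where both differences are nonnegative. So $x'_a(g_a-g_i^*)\le\varepsilon$ and $x'_a(h_a-h_i^*)\le\varepsilon$. Every other gate activity in $\ell$ has reports at most the starred values of its gate. This proves the claim.

By Lemma 3.5, the output of $x'$ is at most

$$w+(N-1)^{1-t}+4t\varepsilon\le w+2(N-1)^{1-t}.$$

In any run, $x^j=x(w^{j-1})$. Apply this bound with $\ell=\ell^j$ and $x'=\bar x^j$, and use Lemma 3.6. ∎

**Remark 4.2** The proof uses only the feasibility of $\bar x^j$. The bound therefore persists if the convex subprograms return arbitrary feasible points. It also applies to approximate solution of (EDP). During the first $(N-1)^t/8$ iterations the objective exceeds $N^2/16$, while the optimal value is at most $1$. ∎

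## 5. Larger Subprograms

Extra activities can defeat a single checksum, so we use several. We also update them one bank at a time, so that most of them are at rest at every point of the path. Sign changes of a vector are counted after deleting its zero entries.

**Lemma 5.1** For all $t,J\ge1$ there is a constant $\Gamma$ with the following property. Let $d\ge1$, and let $\delta\in\mathbb R^{2t}$ have fewer than $d$ sign changes. If $|\sum_{l=1}^{2t}\delta_l\nu^l|\le\varepsilon$ for $d$ distinct values $\nu\in\{1,\dots,J\}$, then $\|\delta\|_\infty\le\Gamma\varepsilon$.

**Proof** The vectors with $\|\delta\|_\infty=1$ and fewer than $d$ sign changes form a compact set. By Descartes' rule of signs, none of the corresponding polynomials has $d$ positive roots. So the largest absolute value at $d$ given points has a positive minimum on this set. There are finitely many choices of $d$ and of the points. The claim follows by scaling. ∎

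**Theorem 5.2** Fix integers $t,J\ge1$, $K\ge2$ and $s\ge0$ such that

$$J-\Big\lfloor\frac e{K-1}\Big\rfloor\ \ge\ \min\{s+1-e,\ 2t\}\qquad(e=0,\dots,s+1). \tag{5.1}$$

For every sufficiently large odd $N$, there is a problem with one uniform demand, $r=2t+2KJ$ rows and $O(N)$ activities, such that every run with $s$ extra activities from $w^0=E\xi$ has length greater than $(N-1)^t/8$. Every feasible $L(w)$ has a unique optimal solution, and each number in the data has $O(\log N)$ bits.

**Proof** Take $\varepsilon=N^{-t}$. After the $t$ gates, put $K$ banks of $J$ checkers each. Checker $\nu\in\{1,\dots,J\}$ of bank $\kappa$ has the input

$$y_{\kappa\nu}(x)=\sum_{i=1}^t\big(\nu^{2i-1}g^i_\kappa(x)+\nu^{2i}h^i_\kappa(x)\big).$$

Its positions are $Y-\varepsilon$ and $Y+\varepsilon$, for all integers $Y$ with $|Y|\le2tJ^{2t}N$. The number of activities is $O(N)$. Lemma 3.2 gives the uniqueness and the bit lengths.

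Let $x=x(w)$. Call a bank *quiet* if the reports to it are constant on the support of $x$ in each gate. By Lemma 3.4, at least $K-1$ banks are quiet. A checker in a quiet bank has an integer input $Y$, so it uses exactly the two positions $Y\pm\varepsilon$.

We next show that at most one block is single. If a gate is single, then all other gates are sweeping and all banks are quiet, so no other block is single. Suppose that no gate is single. Then only checkers in a bank that is not quiet can be single. Their inputs have the form

$$\text{integer}+\lambda\nu^l,$$

with the same $\lambda\in(0,1)$ and the same $l\in\{1,\dots,2t\}$. If two checkers $\nu\ne\nu'$ were single, there would be integers $Y,Y'$ with $\lambda\nu^l=Y\pm\varepsilon$ and $\lambda\nu'^{\,l}=Y'\pm\varepsilon$. Then

$$Y\nu'^{\,l}-Y'\nu^l=\varepsilon(\pm\nu^l\pm\nu'^{\,l}).$$

The left side is an integer. The right side is nonzero, and its absolute value is less than $1$ for large $N$. This contradiction shows that $|\operatorname{supp}x|\ge r-1$.

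Let $\ell\supseteq\operatorname{supp}x$ with $|\ell|\le r+s$, and let $x'\in P$ be supported in $\ell$. Call the elements of $\ell\setminus\operatorname{supp}x$ *new*. Suppose that $e$ of them lie in checkers and $f$ in gates. Then $e+f\le s+1$.

Some quiet bank $\kappa$ contains at most $\lfloor e/(K-1)\rfloor$ new activities. By (5.1), at least $d=\min\{f,2t\}$ of its checkers contain none. For each of these checkers,

$$|y_{\kappa\nu}(x')-y_{\kappa\nu}(x)|\le\varepsilon. \tag{5.2}$$

Define $\delta\in\mathbb R^{2t}$ by

$$\delta_{2i-1}=g^i_\kappa(x')-g_i^*,\qquad \delta_{2i}=h^i_\kappa(x')-h_i^* .$$

Since the bank is quiet, the left side of (5.2) is $|\sum_l\delta_l\nu^l|$. Consider the two entries of $\delta$ that belong to gate $i$.

- If the gate has no new activity, both entries vanish.
- If it has one new activity $a$, they are $x'_a(g_a-g_i^*)$ and $x'_a(h_a-h_i^*)$. These do not have opposite signs, because both reports are nondecreasing along the list.
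- If it has two or more, the entries form at most two groups of constant sign.

Thus $\delta=0$ if $f=0$. Otherwise its nonzero entries form at most $d$ consecutive groups of constant sign, so $\delta$ has fewer than $d$ sign changes. Lemma 5.1 now gives (3.1) with $\theta=\Gamma\varepsilon$.

By Lemma 3.5, for large $N$ the output of $x'$ is at most

$$w+(N-1)^{1-t}+t(\Gamma+2K+1)N^{-t}\le w+2(N-1)^{1-t}.$$

Lemma 3.6 completes the proof. ∎

**Corollary 5.3** Fix $m\ge1$, $k\ge0$ and $s\ge0$, and put $r=m+k$. Suppose that $t\ge1$ is given by one of the following.

(a) $s=0$ and $t=\lfloor r/2\rfloor-1$.

(b) $t=\lfloor r/2\rfloor-2s-2$.

(c) $s+1\le(\frac12-\eta)r$ for some $\eta>0$, and $t=\lfloor\eta^2r/9\rfloor$.

Then for every large $n$ there is a problem with $m$ demands, $k$ resource constraints and at most $n$ activities, on which every run with $s$ extra activities from $w^0=E\xi$ has length $\Omega(n^t)$. Each number in the data has $O(\log n)$ bits, and every linear subprogram met has a unique optimal solution. The constants depend only on $m$, $k$ and $s$.

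**Proof** We first obtain a problem with one demand and at most $r$ rows. In case (a), use Theorem 4.1. In case (b), use Theorem 5.2 with $K=2$ and $J=s+1$. In case (c), use it with

$$K=1+\lceil1/\eta\rceil,\qquad J=2t+\lfloor(s+1)/(K-1)\rfloor .$$

Condition (5.1) holds for both choices. In case (c), $\eta<\frac12$, and the number of rows is at most

$$(4K+2)t+2(s+1)(1+\eta)\le9t/\eta+(1-\eta)r\le r.$$

In each case we can take $N=\Theta(n)$.

Add rows $x_a=1$, each with its own new activity of cost zero, until there are $r$ rows. These activities belong to every support, so the lower bound is unchanged. Let $P$ be the resulting feasible polytope.

Now turn $m-1$ of the $r-1$ resource rows into demand rows. If such a row has right side $b_i$, let its demand be uniform on $\{b_i-1,b_i,b_i+1\}$, and put $q_i^+=q_i^-=\Lambda$. The mean demand is $b_i$, and

$$\phi_i(w_i)\ge\phi_i(b_i)+\tfrac\Lambda3|w_i-b_i| .$$

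Let $\ell$ contain the support of a point of $P$. Consider any $x\ge0$ that is supported in $\ell$ and satisfies the remaining resource rows. Let $V$ be its total violation of the converted rows. By Hoffman's bound [7], $x$ lies within distance $N^{O(1)}V$ of a point of $P$ supported in $\ell$. The factor is independent of $\ell$ and has the stated size because all subdeterminants are $N^{O(1)}$ after clearing denominators [12, Theorem 10.5].

The original objective has Lipschitz constant $N^{O(1)}$. Hence a suitable $\Lambda=N^{O(1)}$ forces every optimal solution of the new $C(\ell)$ into $P$. The new and old subprograms then have the same solutions, and their values differ by a constant. The same holds for (EDP) itself.

By induction, every run from the mean keeps the converted outputs equal to the $b_i$. It is therefore a run of the problem with one demand, and the lower bound applies. ∎

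**Remark 5.4** For fixed $m\ge1$ and $k\ge0$ with $m+k\ge4$, Theorem 2.2 and Corollary 5.3 place the worst-case length of the shortest run of Qi's method between $\Omega(n^{\lfloor(m+k)/2\rfloor-1})$ and $O(n^{\lfloor(m+k)/2\rfloor})$. We have not closed this last factor of $n$, or the wider gap for $s>0$. ∎

## References

[1] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes", in "Advances in Discrete and Computational Geometry", Contemp. Math. 223, pp. 57–90, 1999.

[2] E. Bach, Y. Disser, S. Huiberts and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming", arXiv:2507.16648. Preliminary version in Proc. SODA, 2026.

[3] A. E. Black, "Exponential lower bounds for many pivot rules for the simplex method", arXiv:2403.04886, 2024.

[4] A. E. Black and L. Xue, "Any proof of polynomial Hirsch must be completely incoherent", arXiv:2607.11628, 2026.

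[5] G. B. Dantzig, "Linear Programming and Extensions", Princeton University Press, Princeton, 1963.

[6] Y. Disser and N. Mosis, "An unconditional lower bound for the active-set method on the hypercube", Proc. IPCO, 2025.

[7] A. J. Hoffman, "On approximate solutions of systems of linear inequalities", J. Res. Nat. Bur. Standards 49, pp. 263–265, 1952.

[8] P. McMullen, "The maximum numbers of faces of a convex polytope", Mathematika 17, pp. 179–184, 1970.

[9] K. G. Murty, "Computational complexity of parametric linear programming", Math. Programming 19, pp. 213–219, 1980.

[10] L. Qi, "An alternating method for stochastic linear programming with simple recourse", Comp. Sci. Tech. Rept. #515, University of Wisconsin-Madison, 1983. Also in Math. Programming Study 27, pp. 183–190, 1986.

[11] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields", J. Soc. Indust. Appl. Math. 8, pp. 300–304, 1960.

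[12] A. Schrijver, "Theory of Linear and Integer Programming", Wiley, Chichester, 1986.
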